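# The computational price of limited data in linear-quadratic inverse reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much data inverse reinforcement learning needs when computation is also limited. The agent is a linear-quadratic regulator with $n$ states and known dynamics. A family of polynomially conditioned agents with unknown diagonal state weights is constructed, in which four state-action pairs stably determine the reward up to equivalence. Under the randomized exponential time hypothesis, no learner running in time $2^{o(n)}$ can estimate the feedback gains of this family to a small constant accuracy from $o(n/\log n)$ adaptively chosen samples of inverse-polynomial precision. Conversely, for every polynomially conditioned agent, a convex program recovers an approximately equivalent reward from $n$ sufficiently precise samples, or by watching informative demonstrations until they settle. Under the hypothesis, both data requirements are optimal in the worst case up to logarithmic factors.

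## I. Introduction

Inverse reinforcement learning (IRL) [1] explains the behavior of an agent by a reward (or cost) function. An online learner must find that explanation with little data and little computation. This paper quantifies the conflict between these two requirements.

For linear-quadratic agents with a known feedback gain, Kalman's inverse problem [2] reduces to linear matrix inequalities [3]. Convex formulations are also available for trajectory data [4], [5]. For limited data, results such as [6]–[8] give rank conditions under which linear estimators succeed. However, these conditions can demand more than identifiability. For example, [8] requires the recorded states to span the state space. Identifiability from isolated pairs is characterized for receding-horizon regulators in [10], through polynomial systems that are solved by homotopy continuation.

Self, Mahmud, Hareland and Kamalapurkar [9] address limited data by estimating the controller first and querying the estimate at off-trajectory states. Their approach is intended for problems in which the controller takes less data to estimate than the reward. Artificial data add no information, and a few pairs can determine a reward long before regression determines the controller. This raises the question of whether an efficient method can always succeed as soon as the data determine the reward.

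The main contribution is a negative answer, with bounds that match up to logarithmic factors. Consider linear-quadratic agents with known dynamics, polynomial conditioning and inverse-polynomial measurement precision. Let $H$ denote the settling time, in units of the fastest closed-loop time scale.

- If $N$ given states are informative, then $\min\{n,O(NH\log n)\}$ sufficiently precise samples suffice in polynomial time (Theorem 1).
- There are agents with $R=I$, diagonal $Q$, $N=4$ and $H=O(n\log^2n)$ for which no subexponential-time learner succeeds with $o(n/\log n)$ samples, or by watching the four demonstrations for time $o(n/\log n)$. This assumes the randomized exponential time hypothesis (Theorem 2 and Corollary 1).
- Deciding whether four pairs can be approximately fitted with $R=I$ and a positive diagonal $Q$ is NP-hard (Theorem 3).

Since $n$ pairs suffice to copy a linear controller, estimating the controller first is nearly data-optimal among efficient methods in the worst case.

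The key idea is to store the solution of a Boolean system in the gain of a single input. The other inputs certify that the solution is correct, but they behave identically for all solutions. Four samples then determine the solution, while each additional sample supplies only a few bits that the learner could not have computed itself.

Gaps between statistical and computational sample complexity go back to Decatur, Goldreich and Ron [11]; see also [12] and, for forward reinforcement learning, [13]. The construction below uses reward shaping [14] and the standard device of enumerating a short transcript. The estimator in Theorem 1 is a sampled version of the convex programs in [4], [5]. The main novelty is the lower bound.

Sections II and III give the notation and the problem. Section IV analyzes the estimator. Section V constructs the hard agents, Section VI proves the lower bounds, and Section VII concludes.

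## II. Notation

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $[a;b]$ denotes vertical concatenation. Vectors in $\mathbb R^{2h}$ are split into $h$ blocks $(z_{k,1},z_{k,2})$, and $X_{kl}$ denotes the corresponding $2\times2$ block of a matrix. The letter $C$ denotes absolute constants that may change between occurrences. The symbol $\mathrm{poly}$ denotes a factor $n^C$. Inputs to algorithms are rational, and running time counts bit operations.

## III. Problem Formulation

Consider an agent with known stabilizable dynamics $\dot x=Ax+Bu$, where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The agent minimizes

$$
J_\theta=\int_0^\infty\big(x^TQ_\theta x+u^TR_\theta u\big)\,dt
$$

for an unknown $\theta=\theta^*$. The map $\theta\mapsto(Q_\theta,R_\theta)$ is known and affine, and both matrices are positive definite for admissible $\theta$. Let $x^TP_\theta x$ be the value function and $K_\theta=R_\theta^{-1}B^TP_\theta$ the optimal gain. Write $K^*=K_{\theta^*}$ and $F=A-BK^*$.

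Rewards with the same gain are indistinguishable and are called *equivalent* [8]. The error of an estimate $\hat\theta$ is therefore measured by $\|K_{\hat\theta}-K^*\|$.

To take a *sample of precision* $\varepsilon\in(0,1/2]$, the learner selects a time $t\ge0$ and an initial state $x_0$ with $\|x_0\|\le1$. It receives

$$
\psi(t)=[x(t);u(t)]=[I;-K^*]e^{Ft}x_0
$$

with an arbitrary error of norm at most $\varepsilon$. The selections may be adaptive. The choice $t=0$ is an off-trajectory query of the true controller.

The following is a quantitative form of data informativity [15].

**Definition 1.** States $x_1,\dots,x_N$ in the unit ball are *$\Gamma$-informative* if every admissible $\theta$ with

$$
\delta:=\max_i\|(K_\theta-K^*)x_i\|\le1/\Gamma
$$

satisfies $\|K_\theta-K^*\|\le\Gamma\delta$.

**Assumption 1.** The admissible weights form a known box $\Theta$ containing $\theta^*$. There are known $M\ge2$ and $H\ge1$ such that $M^{-1}I\preceq Q_\theta,R_\theta\preceq MI$ on $\Theta$, the numbers $n,m,H,\|A\|,\|B\|,\|K^*\|$ are at most $M$, and

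$$
\|F\|\le1,\qquad \|e^{Ft}\|\le Me^{-t/H}\quad(t\ge0).
$$

The condition $\|F\|\le1$ fixes the unit of time. A family is *polynomially conditioned* if $M$ is polynomial in $n$.

**Assumption 2** (randomized exponential time hypothesis). There is $s>0$ such that no bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{sk})$.

## IV. Efficient Reward Estimation

### A. Estimator Formulation

For symmetric $P$, define

$$
\mathcal L(\theta,P)=\begin{bmatrix}A^TP+PA+Q_\theta&PB\\B^TP&R_\theta\end{bmatrix}.
$$

Then $\psi^T\mathcal L\psi$ is the inverse Bellman error at $\psi$. Given samples $\hat\psi_j$, minimize the convex function

$$
\max\Big\{-\lambda_{\min}(\mathcal L),\ \max_j\hat\psi_j^T\mathcal L\hat\psi_j\Big\}\tag{1}
$$

over $\theta\in\Theta$ and $|P_{ij}|\le M^6$. The ellipsoid method [18] finds, in polynomial time, a point $(\hat\theta,\hat P)$ whose value is within $\varepsilon$ of the minimum.

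### B. Analysis

**Lemma 1.** Let Assumption 1 hold. Let $j,\nu\ge0$ be integers and $s\in[0,1]$. There are coefficients $\lambda_i$, depending only on $s$ and $\nu$, with $\sum_i|\lambda_i|\le2^{\nu+1}$ and

$$
\Big\|\psi\big(\tfrac{j+s}4\big)-\sum_{i=0}^\nu\lambda_i\,\psi\big(\tfrac{j+i}4\big)\Big\|\le M^C3^{-\nu}.
$$

*Proof.* We have $\|e^{F/4}-I\|<1/3$ and $|\binom si|\le1$. Truncate the series $e^{Fs/4}=\sum_i\binom si(e^{F/4}-I)^i$ at $i=\nu$ and expand the powers. ∎

**Theorem 1.** Let Assumption 1 hold.

(a) Suppose that the demonstrations starting at $x_1,\dots,x_N$ are sampled at intervals of $1/4$ up to time $CH\log(1/\varepsilon)$. Then $\|(K_{\hat\theta}-K^*)x_i\|\le M^C\varepsilon^{1/12}$ for all $i$. If these states are $\Gamma$-informative, then

$$
\|K_{\hat\theta}-K^*\|\le\Gamma M^C\varepsilon^{1/12}
$$

whenever the right side is at most one.

(b) If the samples are instead the $n$ pairs at the coordinate vectors, then $\|K_{\hat\theta}-K^*\|\le M^C\varepsilon^{1/12}$.

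*Proof.* Evaluating the cost of $K^*$ gives $\|P_\theta\|\le M^6$ on $\Theta$. At $(\theta^*,P_{\theta^*})$, the form $\psi^T\mathcal L\psi$ equals $(u+K^*x)^TR_{\theta^*}(u+K^*x)$. Hence the value of (1) at $(\hat\theta,\hat P)$ is at most $\varepsilon_1=M^C\varepsilon$.

Write $\mathcal L=\mathcal L(\hat\theta,\hat P)$. Then

$$
|\psi|_*=\big(\psi^T(\mathcal L+\varepsilon_1I)\psi\big)^{1/2}
$$

is a seminorm bounded by $M^C\|\psi\|$. It is at most $M^C\varepsilon^{1/2}$ at the noiseless value of every sample.

In case (a), take $\nu=\lceil\frac14\log_2(1/\varepsilon)\rceil$. Lemma 1 gives $|\psi(t)|_*\le M^C\varepsilon^{1/4}$ for $t\le H\ln(1/\varepsilon)$. Using the decay in Assumption 1 for later times,

$$
\int_0^\infty|\psi(t)|_*^2\,dt\le M^C\varepsilon^{1/3}.\tag{2}
$$

In case (b), $\psi(t)$ is the combination of the noiseless samples with coefficient vector $x(t)$. Thus (2) holds for every initial state in the unit ball.

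Along any trajectory that tends to zero, $\int\psi^T\mathcal L\psi\,dt=J_{\hat\theta}-x_0^T\hat Px_0$. For the $\hat\theta$-optimal trajectory, this identity and $\mathcal L\succeq-\varepsilon_1I$ give

$$
x_0^T\hat Px_0\le x_0^TP_{\hat\theta}x_0+M^C\varepsilon .
$$

For the demonstration, put $e(t)=(K_{\hat\theta}-K^*)x(t)$. Completion of squares, the last inequality and (2) give

$$
\int_0^\infty e^TR_{\hat\theta}e\,dt=J_{\hat\theta}-x_0^TP_{\hat\theta}x_0\le M^C\varepsilon^{1/3}.
$$

Finally, $\|e(0)\|^2\le2\|e\|_{L^2}\|\dot e\|_{L^2}\le M^C\varepsilon^{1/6}$. ∎

## V. Agents That Are Hard to Learn

This section encodes a Boolean system in an agent. The reward is first written as a weighted sum of squares of linear forms. Lemma 2 then turns these forms into state coordinates.

### A. Agent Formulation

A *cardinality system* has $\ell\ge4$ Boolean variables and $\ell$ equations. An equation $(U,t_U)$ requires exactly $t_U$ of the literals in a set $U$ to be true, where $0\le t_U\le|U|\le6$.

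Every 3-CNF formula can be converted to this form. For each clause, introduce three variables and impose

$$
\#\{\text{true literals of the clause}\}+s_1+s_2+s_3=4,\qquad s_2+\bar s_3=1.
$$

These equations have one solution $(s_1,s_2,s_3)$ if the clause is true, and none otherwise. Repeat equations until there are $\ell$ of them. The conversion has linear size and preserves the number of solutions.

**Core dynamics.** Fix a cardinality system and put

$$
h=6\ell,\quad n=32\ell+1,\quad \kappa=\lceil\sqrt h\rceil,\quad a=\frac1{24\ell},\quad\omega_k=\frac kh .
$$

On $\mathbb R^{2h}$, define

$$
\Omega=\operatorname{diag}_{k=1}^h\begin{bmatrix}0&-\omega_k\\\omega_k&0\end{bmatrix},\qquad b=\kappa^{-1}[1;0;\dots;1;0],\qquad S=\Omega-\tfrac12bb^T .
$$

The core has state $(\xi,v,z)\in\mathbb R\times\mathbb R^{2h}\times\mathbb R^{2h}$, input $[u_0;\bar u]$, control weight $R=I$, and dynamics

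$$
\dot\xi=u_0,\qquad\dot v=S^Tv+\eta\bar u,\qquad\dot z=Sz+bb^Tv.\tag{3}
$$

With $y=[v;z]$, the last two equations are written as $\dot y=A_py+\eta B_p\bar u$, where $B_p=[I;0]$.

Here $\eta=n^{-C_1}$ for a sufficiently large absolute integer $C_1$. In this section, every factor $\mathrm{poly}$ is independent of $C_1$, which is chosen last.

**Encoding.** Attach a weight $\alpha_j$ to each of the $2\ell$ literals. An assignment is *encoded* by $\alpha_j=2a$ for true literals and $\alpha_j=a$ for false ones.

Call the blocks $k>3\ell$ *active*, and give each the partner $k'=k-3\ell$. Assign one linear form $\sigma_k\alpha=\sum_j\sigma_{kj}\alpha_j$ and one target $\tau_k\ge0$ to each active block as follows, where $f_k(s)=(1+\omega_k^2)s-s^2$.

| Block | $\sigma_k\alpha$ | $\tau_k$ |
|---|---|---|
| sum, one per variable | $\alpha_j+\alpha_{\bar j}$ | $f_k(3a)$ |
| difference, one per variable | $\alpha_j-\alpha_{\bar j}$ | $3a(1+\omega_k^2)-a^2$ |
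| one per equation | $\sum_{j\in U}\alpha_j$ | $f_k\big(a(\#U+t_U)\big)$ |

Define

$$
g_k(\alpha)=(1+\omega_k^2)\sum_j\sigma_{kj}^2\alpha_j-(\sigma_k\alpha)^2.
$$

Every encoded solution satisfies $g_k(\alpha)=\tau_k$ for all active $k$.

Let $W$ be the $2h\times2\ell$ matrix whose row $(k,2)$ is $\kappa\sigma_k$ for active $k$, and whose other rows vanish. Note that $b^TW=0$. Let $d_j$ be the $j$th column of $(I-\Omega^T)W$.

**Reward.** The state cost is a sum, with arbitrary positive weights, of the squares of the following $n$ forms:

1. $\xi$, with weight $\alpha_0$;
2. $\xi+d_j^Tz$, with weight $\alpha_j$, for each literal $j$;
3. the coordinates of $v$, with weights collected in a diagonal matrix $V$;
4. for each active $k$, the six *pair forms*
$$z_{k,1}\pm z_{k',1},\qquad z_{k,2}\pm z_{k',2},\qquad z_{k,1}\pm z_{k',2}.$$

The vector $\alpha$ and sums over $j$ exclude $\alpha_0$. Write the contribution of the pair forms as $z^T\Pi z$. For all weights,

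$$
\operatorname{tr}\Pi_{kk}=\operatorname{tr}\Pi_{k'k'}.\tag{4}
$$

**Diagonal realization.** The forms $\xi$, the coordinates of $v$, and the first four pair forms for each active $k$ are coordinates $x_c$ on the core. This change of coordinates has singular values $1$ and $\sqrt2$. Let $(A_c,B_c)$ describe (3) in these coordinates.

Let the rows of $\Lambda$ be the remaining forms, scaled by a common factor $1/\mathrm{poly}$ so that $\|\Lambda\|\le1$. Append the states

$$
\dot x'=-x'+\Lambda(A_c-I)x_c+\Lambda B_cu.\tag{5}
$$

The resulting pair $(A,B)$ has $n$ states, is computable in polynomial time, and satisfies $\|A\|,\|B\|\le C$.

**Four states.** Put $v^\circ=\kappa^{-1}[1;\dots;1]$. In the coordinates $(\xi,v,z)$, with $x'=0$, let

$$
x_1=(1,0,0),\quad x_2=(0,0,b),\quad x_3=(0,v^\circ,0),\quad x_4=(0,S^Tv^\circ,0).
$$

Denote their $y$-components by $y_i$. Dividing the states by three places them in the unit ball. This constant factor is suppressed below.

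### B. Analysis

**Lemma 2.** Positive diagonal matrices $Q$ for $(A,B)$ correspond bijectively to positive weights on the forms above. The optimal gain for $Q$ is the corresponding core gain, extended by zero on $x'$.

*Proof.* The variable $\chi=(\Lambda x_c-x')/2$ satisfies $\dot\chi=-\chi+\Lambda x_c$. For diagonal $G$,

$$
x'^TGx'=x_c^T\Lambda^TG\Lambda x_c-2\tfrac d{dt}(\chi^TG\chi).
$$

For stabilizing controls, the two costs therefore differ by a function of the initial state alone. ∎

It suffices from now on to work with the core.

**Lemma 3.** For some $1\le H_0\le Cn\log^2n$, we have $\|e^{A_pt}\|\le\mathrm{poly}\cdot e^{-t/H_0}$. In particular, the inverse of $D\mapsto A_p^TD+DA_p$ has norm at most $\mathrm{poly}$.

*Proof.* Let $\dot z=Sz$ and $o=b^Tz$. Then $\frac d{dt}\|z\|^2=-o^2$. Variation of constants gives

$$
b^Te^{\Omega t}z(0)=o(t)+\tfrac12\int_0^t\varrho(t-s)o(s)\,ds,\qquad\varrho(t)=\kappa^{-2}\sum_k\cos\omega_kt .
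$$

On $[0,2\pi h]$, orthogonality shows that the left side has squared $L^2$ norm $\pi h\kappa^{-2}\|z(0)\|^2\ge\frac\pi4\|z(0)\|^2$. The standard bound for the Dirichlet kernel gives $\|\varrho\|_{L^1}\le C\log h$ on this interval. By Young's inequality,

$$
\int_0^{2\pi h}o^2\,dt\ge\frac{\|z(0)\|^2}{C\log^2h}.
$$

Iterating gives $\|e^{St}\|\le2\exp(-t/(Ch\log^2h))$. The claim follows because $A_p$ is a cascade of $S^T$ and $S$ with coupling of norm at most one. ∎

The next lemma separates $u_0$ from the other inputs exactly.

**Lemma 4.** Suppose that $\alpha_0+\sum_j\alpha_j=1$. Put $w=W\alpha$, $d=\sum_j\alpha_jd_j$, and

$$
X(\alpha)=\sum_j\alpha_jd_jd_j^T-dd^T+\Omega^Tww^T\Omega .
$$

The optimal control is

$$
u_0=-\xi-w^Tz,\qquad\bar u=-\eta B_p^TYy,\tag{6}
$$

where $Y$ is the stabilizing solution of

$$
A_p^TY+YA_p+\operatorname{diag}\big(V,X(\alpha)+\Pi\big)=\eta^2YB_pB_p^TY.\tag{7}
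$$

Moreover, $\operatorname{tr}X(\alpha)_{kk}=\kappa^2g_k(\alpha)$ and $X(\alpha)_{k'k'}=0$ for active $k$.

*Proof.* Since $\sum_j\alpha_j\le1$, the Cauchy–Schwarz inequality gives $X(\alpha)\succeq0$. Also, $\Pi\succ0$.

Put $\zeta=\xi+w^Tz$ and $\gamma=w^T\Omega z$. Since $w^Tb=0$, we have $\dot\zeta=u_0+\gamma$. We also have $\xi+d^Tz=\zeta-\gamma$. Consequently,

$$
u_0^2+(\xi+d^Tz)^2=(u_0+\zeta)^2+\gamma^2-\tfrac d{dt}\zeta^2 .
$$

The cost of a stabilizing control is therefore

$$
\zeta(0)^2+\int_0^\infty\big[(u_0+\zeta)^2+v^TVv+z^T(X(\alpha)+\Pi)z+\|\bar u\|^2\big]dt .
$$

The dynamics of $y$ do not involve $u_0$, so the stabilizing control (6) is optimal.

Finally, the $k$th blocks of $d_j$, $d$ and $\Omega^Tw$ have squared norms $\kappa^2(1+\omega_k^2)\sigma_{kj}^2$, $\kappa^2(1+\omega_k^2)(\sigma_k\alpha)^2$ and $\kappa^2\omega_k^2(\sigma_k\alpha)^2$, respectively. Their partner blocks vanish. ∎

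Let $X_\tau$ be diagonal, with entry $\kappa^2\tau_k$ at $(k,1)$ for active $k$ and zeros elsewhere. Let $\Pi_1$ be the value of $\Pi$ for unit weights. Set

$$
X_0=X_\tau+L\Pi_1,
$$

where $L=\mathrm{poly}$ is fixed in the next proof. Let $Y_0$ solve (7) with state weight $\operatorname{diag}(I,X_0)$. Comparison with $\bar u=0$ gives $\|Y_0\|\le\mathrm{poly}$.

For small $\eta$, solving the Lyapunov part of (7) defines a contraction on a ball of radius $\mathrm{poly}$ containing $Y_0$. Thus $Y_0$ can be computed in time polynomial in $n$ and the number of digits, *without solving the cardinality system*.

Let $K^w$ denote the gain in (6) with $Y=Y_0$. Since $b^TW=0$,

$$
K^{W\alpha}x_i=K^0x_i\qquad(i=1,\dots,4)\quad\text{for every }\alpha.\tag{8}
$$

**Lemma 5.** If $\alpha^*$ encodes a solution and $w^*=W\alpha^*$, then $K^{w^*}$ is optimal for some weights between $1/\mathrm{poly}$ and $\mathrm{poly}$.

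*Proof.* Since $\sum_j\alpha_j^*=1/8$, take $\alpha=\alpha^*$, $\alpha_0=7/8$ and $V=I$. It remains to choose $\Pi$.

By Lemma 4, every diagonal block of $\Xi=X(\alpha^*)-X_\tau$ has trace zero. The frequencies $\omega_k$ are distinct positive multiples of $1/h$, so $e^{\Omega^Tt}\Xi e^{\Omega t}$ has mean zero on $[0,2\pi h]$. Integration by parts shows that

$$
Z_1=\frac1{2\pi h}\int_0^{2\pi h}t\,e^{\Omega^Tt}\Xi e^{\Omega t}\,dt
$$

satisfies $\Omega^TZ_1+Z_1\Omega=\Xi$. Also, $\|Z_1\|\le\mathrm{poly}$.

Let $(\mu_k,\mu_k')$ be the $k$th block of $\kappa Z_1b$, and put

$$
Z=Z_1-\operatorname{diag}_{k=1}^h\begin{bmatrix}\mu_k&\mu_k'\\\mu_k'&\mu_k\end{bmatrix}.
$$

Then $Zb=0$, and hence

$$
S^TZ+ZS=\Xi-\Pi_2,\qquad z^T\Pi_2z=\sum_{k=1}^h2\omega_k\mu_k'\big(z_{k,1}^2-z_{k,2}^2\big).
$$

Averaging the squares of the pair forms over the two signs gives

$$
z_{k,1}^2+z_{k',1}^2,\qquad z_{k,2}^2+z_{k',2}^2,\qquad z_{k,1}^2+z_{k',2}^2.
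$$

Their differences give $z_{k,1}^2-z_{k,2}^2$ and $z_{k',1}^2-z_{k',2}^2$. Thus $\Pi_2$ is a combination of squared pair forms with coefficients bounded by $\mathrm{poly}$. Choose $L$, depending only on $n$, to exceed this bound by at least one.

The matrix $\Pi=L\Pi_1-\Pi_2$ then has admissible weights, and

$$
X(\alpha^*)+\Pi-X_0=S^TZ+ZS .
$$

Since $Zb=0$, the corresponding quadratic form equals $\frac d{dt}(z^TZz)$ along every trajectory of (3). It does not affect the optimal control. Lemma 4 completes the proof. ∎

The converse shows that any reward fitting the four pairs must encode a solution. It needs no prior bound on the weights.

**Lemma 6.** Suppose that some positive weights have an optimal gain $K$ with

$$
\max_i\|(K-K^0)x_i\|\le\delta\le\eta/n^{C_2},
$$

where $C_2$ is a sufficiently large absolute constant. Then there is an encoded solution $\alpha^*$ such that $\|K-K^{W\alpha^*}\|\le\mathrm{poly}\cdot\delta/\eta$.

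*Proof.* Let $P$ be the core Riccati solution for these weights.

*Step 1: the weights are bounded.* The drift in (3) vanishes at $x_1$. The $(\xi,\xi)$ entry of the Riccati equation therefore gives

$$
\alpha_0+\sum_j\alpha_j=\|Kx_1\|^2=1+O(\delta).\tag{9}
$$

The state $x_3$ is the image of $[0;v^\circ/\eta]$ under the core input matrix. Hence

$$
x_3^TPx_3=\eta^{-1}[0;v^\circ]^TKx_3\le y_3^TY_0y_3+C\delta/\eta\le\mathrm{poly}.
$$

Along the optimal trajectory from $x_3$, it follows that $\|\bar u\|_{L^2}\le\mathrm{poly}$. By Lemma 3, $y$ is within $\eta\cdot\mathrm{poly}$ of the free response $e^{A_pt}y_3$ in $L^2$.

On the free response, each coordinate of $v$ starts at $1/\kappa$. For a pair form $\phi^Tz$, let $i$ be the least index with $\phi^T\Omega^ib\ne0$. Inspection of the six forms, using $\omega_k-\omega_{k'}=1/2$, gives $i\le2$ and $|\phi^T\Omega^ib|\ge1/(4\kappa)$. The first nonzero derivative of $\phi^Tz$ at zero has order $i+1$ and equals $(b^Tv^\circ)\phi^T\Omega^ib$, where $b^Tv^\circ\ge1/4$.

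Derivatives up to order four are bounded by $C$ on $[0,1]$. By Taylor's theorem, every form of type 3 or 4 has $L^2$ norm at least $1/\mathrm{poly}$ on the free response. For small $\eta$, the same holds on the optimal trajectory. Its cost is at most $\mathrm{poly}$, so these weights are at most $\mathrm{poly}$.

Together with (9), comparison with the control $u_0=-\xi$, $\bar u=0$ now gives $\|P\|\le\mathrm{poly}$.

*Step 2: normalization.* Divide $\alpha_0$ and $\alpha$ by the sum in (9). Every cost changes by a factor $1+O(\delta)$, so $P$ and $K$ change by at most $\mathrm{poly}\cdot\delta$. After replacing $\delta$ by $\mathrm{poly}\cdot\delta$, we may apply Lemma 4. Comparison with $\bar u=0$ gives $\|Y\|\le\mathrm{poly}$.

*Step 3: the residual is small.* Put $\tilde X=X(\alpha)+\Pi-X_0$, and let $Z$ solve $S^TZ+ZS=-\tilde X$. Define

$$
r=Zb,\quad\Delta=V-I,\quad D=Y-Y_0-\operatorname{diag}(0,Z),\quad E=\begin{bmatrix}\Delta&br^T\\rb^T&0\end{bmatrix}.
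$$

Then $B_p^TD=B_p^T(Y-Y_0)$. Subtracting the two Riccati equations yields

$$
A_p^TD+DA_p+E=\eta^2\big(DB_pB_p^TY+Y_0B_pB_p^TD\big).
$$

Let $D^\circ$ solve this equation with zero right side. By Lemma 3, $\|D^\circ\|\le\mathrm{poly}\|E\|$ and $\|D-D^\circ\|\le\eta^2\mathrm{poly}\|D\|$. For small $\eta$,

$$
\|D\|\le\mathrm{poly}\|E\|,\qquad\|D-D^\circ\|\le\eta^2\mathrm{poly}\|E\|.\tag{10}
$$

The block equations give $D^\circ_{zz}=0$ and $D^\circ_{vz}=\int_0^\infty e^{St}br^Te^{St}dt$. Since $S+S^T=-bb^T$, we have $\int_0^\infty e^{St}bb^Te^{S^Tt}dt=I$. Therefore,

$$
B_p^TD^\circ y_2=D^\circ_{vz}b=r .
$$

The remaining block equation is

$$
SD^\circ_{vv}+D^\circ_{vv}S^T+br^T+rb^T+\Delta=0.
$$

Applying it to $v^\circ$ gives

$$
\Delta v^\circ=-SB_p^TD^\circ y_3-B_p^TD^\circ y_4-(br^T+rb^T)v^\circ .
$$

Since $\Delta$ is diagonal, $\|\Delta\|\le\kappa\|\Delta v^\circ\|$. Thus $\|E\|\le\mathrm{poly}\cdot\max_i\|B_p^TD^\circ y_i\|$. The data give $\|B_p^TDy_i\|\le\delta/\eta$. Using (10) and absorbing the term containing $\eta^2$,

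$$
\|E\|+\|D\|\le\mathrm{poly}\cdot\delta/\eta=:\delta'.\tag{11}
$$

*Step 4: decoding.* The equation for $Z$ can be written as

$$
\Omega^TZ+Z\Omega-\tfrac12(br^T+rb^T)=-\tilde X .
$$

The diagonal blocks of $\Omega^TZ+Z\Omega$ have trace zero. Hence $\operatorname{tr}\tilde X_{kk}=r_{k,1}/\kappa$ for all $k$. By (4) and Lemma 4, for active $k$,

$$
\kappa^2\big(g_k(\alpha)-\tau_k\big)=\operatorname{tr}\tilde X_{kk}-\operatorname{tr}\tilde X_{k'k'} .
$$

Consequently, $|g_k(\alpha)-\tau_k|\le\delta'$.

For $s\in[0,1]$ and $s^*\in[0,1/8]$, the bound $\omega_k>1/2$ gives

$$
|f_k(s)-f_k(s^*)|\ge|s-s^*|/8 .
$$

The sum blocks and equation blocks therefore give

$$
|\alpha_j+\alpha_{\bar j}-3a|\le8\delta',\qquad\Big|\sum_{j\in U}\alpha_j-a(|U|+t_U)\Big|\le8\delta' .
$$

The difference blocks then give $|(\alpha_j-\alpha_{\bar j})^2-a^2|\le17\delta'$. Hence $\alpha$ is within $\mathrm{poly}\cdot\delta'$ of an encoded assignment $\alpha^*$.

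For this assignment, the number of true literals in $U$ differs from $t_U$ by at most $\mathrm{poly}\cdot\delta'$. This is less than one for large $C_2$, so the assignment is a solution. The gain bound follows from (6) and (11). ∎

## VI. Lower Bounds

Fix $\eta$ as above, and now absorb $1/\eta$ into $\mathrm{poly}$. Let $\mathcal F$ consist of the agents obtained from Lemmas 2 and 5 for cardinality systems with exactly one solution. Multiply $A$ and $B$ by a small absolute constant so that $\|F\|\le1$. This only changes the unit of time and leaves all optimal gains unchanged.

Two published results are needed.

- **Sparsification [16].** For each $s>0$, a 3-CNF formula on $k$ variables can be written, in time $2^{sk}k^{O(1)}$, as an equivalent disjunction of at most $2^{sk}$ such formulas on the same variables, each with $O_s(k)$ clauses.
- **Isolation [17].** If 3-SAT restricted to formulas with at most one solution has a randomized $O(2^{sk})$ algorithm for every $s>0$, then so does unrestricted 3-SAT.

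If a formula has at most one solution, so does each formula in its sparsification. Combined with the conversion in Section V-A, Assumption 2 therefore implies the following.

> $(*)$ For some $c_0>0$, no bounded-error randomized algorithm distinguishes cardinality systems with one solution from those with none in time $O(2^{c_0\ell})$.

**Theorem 2.** Every agent in $\mathcal F$ has the following properties.

(a) It has $R=I$, diagonal $Q$, and $\|A\|,\|B\|,\|K^*\|\le C$. Assumption 1 holds with $Q_\theta=\operatorname{diag}(\theta)$, $\Theta=[n^{-C},n^C]^n$, $M=n^C$ and $H\le Cn\log^2n$.

(b) The states $x_1,\dots,x_4$ are $n^C$-informative, even if every positive diagonal $Q$ is admissible.

Furthermore, under Assumption 2 there is $c>0$ such that no randomized learner does the following for all sufficiently large agents in $\mathcal F$: given $A,B,x_1,\dots,x_4$, it chooses a precision $\varepsilon$, takes $q$ adaptive samples with

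$$
q\log(n/\varepsilon)\le cn,
$$

runs in time at most $2^{cn}$, and returns $\hat K$ with $\|\hat K-K^*\|\le c$ with probability at least $2/3$.

*Proof.* For an encoded assignment, $|\sigma_k\alpha^*|\le12a$, so $\|w^*\|\le C$. Also, $\eta\|Y_0\|\le1$. Hence $\|K^*\|\le C$.

By Lemma 3 and Grönwall's inequality, the transition matrix of $A_p-\eta^2B_pB_p^TY_0$ is bounded by $\mathrm{poly}\cdot e^{-t/(2H_0)}$. Before the rescaling of time, the remaining closed-loop variables form the cascade

$$
\dot\xi=-\xi-w^{*T}z,\qquad\dot\chi=-\chi+\Lambda x_c.\tag{12}
$$

Together with Lemma 5, this proves (a). Part (b) follows from (8), Lemma 6 and uniqueness of the solution.

Suppose that a learner as described exists. The trajectory $y(t)$ is determined by $y(0)$ and $Y_0$. By (12) and $x'=\Lambda x_c-2\chi$, every sample is the sum of a vector computable without the solution and a known bounded linear function of the three scalars

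$$
\xi(t),\qquad u_0(t),\qquad\int_0^te^{-(t-s)}\xi(s)\,ds .
$$

Each scalar is bounded by $\mathrm{poly}$. Rounding them to a grid of spacing $\varepsilon/C$, and computing the other vector to accuracy $\varepsilon/2$, gives a valid sample. Thus each request has a valid answer in an explicit list of at most $(\mathrm{poly}/\varepsilon)^3$ vectors.

Given a cardinality system with at most one solution, construct $(A,B)$ and draw the learner's random bits. Run the learner with every sequence of listed answers, stopping any run that exceeds its time or sample budget. There are $2^{O(cn)}$ runs, each simulated in time $2^{O(cn)}$.

If a solution exists, one run is a valid interaction with the corresponding agent. With probability at least $2/3$, the first row of its output gives a vector $\hat w$ with $\|\hat w-w^*\|^2\le2c^2$.

The entries of $w^*$ at positions $(k,2)$ of the difference blocks are $\pm\kappa a$. Their signs specify the solution, and $(\kappa a)^2\ge1/(96\ell)$. The signs of $\hat w$ therefore give an assignment that is wrong in at most $192c^2\ell$ variables.

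For each run, test every assignment within this Hamming distance of the decoded one. Accept if a solution is found. This algorithm never accepts an unsatisfiable system. Its running time is

$$
2^{(O(c)+h_2(192c^2))\ell}\,\mathrm{poly},
$$

where $h_2$ is the binary entropy. For small $c$, this contradicts $(*)$. ∎

An estimated reward in $\Theta$ yields a gain through one Riccati equation. The lower bound therefore applies to IRL, as well as to learners that only imitate the agent.

**Corollary 1.** Let Assumption 2 hold, and let $\varepsilon=n^{-\beta}$ for a fixed integer $\beta\ge1$. No learner that runs in time $2^{o(n)}$ and attains accuracy $c$ on $\mathcal F$ with probability at least $2/3$ can use only

(i) $o(n/\log n)$ samples, or

(ii) samples, however many, from the four demonstrations at times $t\le T$ with $T=o(n/\log n)$.

For sufficiently large $\beta$, estimator (1) attains this accuracy in polynomial time from $n$ samples, or from the four demonstrations with $T=O(n\log^3n)$.

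*Proof.* Part (i) is immediate from Theorem 2. For (ii), apply Lemma 1 with $\nu=O(\log n)$. All samples on $[0,T]$ can be computed from $O(T+\log n)$ samples of precision $n^{-O(1)}$, so (ii) reduces to (i). The last statement follows from Theorems 1 and 2(a), (b). ∎

Hardness of fitting the four pairs alone does not need Assumption 2.

**Theorem 3.** For some absolute $C$ and large $n$, given $(A,B)$, $R=I$ and four pairs $(x_i,u_i)$, it is NP-hard to distinguish between the following cases:

- some positive diagonal $Q$ has an optimal gain $K$ with $\max_i\|u_i+Kx_i\|\le2^{-n}$;
- every positive diagonal $Q$ has an optimal gain $K$ with $\max_i\|u_i+Kx_i\|\ge n^{-C}$.

*Proof.* Convert a 3-CNF formula to a cardinality system, and let $u_i$ approximate $-K^0x_i$ within $2^{-n}$. If the formula is satisfiable, Lemmas 2 and 5 and (8) give the first case. Otherwise, Lemmas 2 and 6 give the second. ∎

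**Remark 1.** These are worst-case results. The agents have $\Theta(n)$ inputs, all but one of which act with inverse-polynomial strength. Informativeness is proved at the true weights, not uniformly over all weights. Finite precision is essential to the argument, since an exact real-valued sample can carry arbitrarily many bits.

## VII. Conclusion

For linear-quadratic agents with diagonal weights, four state-action pairs can determine the reward up to equivalence. Under the randomized exponential time hypothesis, an efficient learner working at inverse-polynomial precision may nevertheless need nearly as many samples as it takes to copy the controller. If it only watches the four demonstrations, it may have to wait for their settling time, up to logarithmic factors. One convex program matches both requirements up to logarithmic factors.

Open questions include whether the product $NH$ in Theorem 1 is necessary when $N$ grows, and whether a similar gap occurs for randomly generated agents.
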